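# Near-Optimal $G$-invariant Architectures Always Exist but Are NP-hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $G$-invariant neural architecture search ($G$-NAS) over densely connected $G$-invariant deep neural networks ($G$-DNNs), whose layers may carry arbitrary signed permutation representations. We first show that there is always something to find. For every finite orthogonal group and every budget $N$, one task-independent architecture of size quasipolynomial in $N$ reproduces every $G$-DNN with $N$ neurons on generic inputs. Our main result is that finding good architectures is intractable, even up to an exponential factor. Given generators of a group of $m\times m$ signed permutation matrices and just two data points, it is NP-hard to tell whether the points are separated by a $G$-DNN with $8m$ hidden neurons or only by $G$-DNNs with more than $2^{m^{1/5}}$. Unless P = NP, no polynomial-time search returns a working architecture, even when one of linear size is promised to exist. An exponential gap persists for a fixed sequence of transitive permutation groups, and for group convolutional and tensor-product networks.

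## 1 Introduction

Knowing the symmetry group $G$ of a task does not tell us which network to build. Every hidden layer of an equivariant network needs a representation of $G$ (Cohen and Welling, 2016; Kondor and Trivedi, 2018). The regular representation is always expressive enough, but it costs $|G|$ neurons per channel. Smaller representations are affordable, but a poor choice makes the network invariant to transformations outside $G$ (Maron et al., 2019).

Agrawal and Ostrowski (2022, 2023) enlarged the set of choices to all *signed* permutation representations (signed perm-reps), and they used skip connections to assemble these into deep networks called $G$-DNNs. Their binary multiplication example shows how much a good choice can achieve: a network of linear size, designed by hand, handles an exponentially large group. The stated goal of their program is to automate such designs, and they ask whether $G$-NAS can find the optimal representations for each layer (2023, Sec. 5). Existing searches are heuristic (Basu et al., 2021; Maile et al., 2023).

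In this paper, we answer that question for general finite groups. On generic inputs, a single architecture competes with all architectures of a given size (Thm. 2). However, it is NP-hard to find any working architecture, even when a tiny one exists (Thm. 3 and Cor. 4). The hard datasets consist of two points that differ in the sign of one coordinate. Without the symmetry constraint, one neuron would separate them. The difficulty is thus of a different kind from that of fitting weights (Blum and Rivest, 1992; Kiani et al., 2024), since it lies entirely in the choice of representations.

The closest literature mostly analyzes a *given* architecture. Pacini et al. (2025) describe the inputs it identifies, and Hume et al. (2026) show that computing its symmetries is as hard as graph isomorphism. Ông and Bökman (2026) bound from below the number of equivariant self-attention models needed to cover all equivariant ones. For symmetric and alternating groups, support theorems show that the gates of a small symmetric circuit are governed by short tuples, which leaves little to search for (Anderson and Dawar, 2017; Dawar and Wilsenach, 2021). We know of no earlier hardness result for the choice of representations. Ours is analogous to the theorem of Atserias and Müller (2020) that short resolution proofs are hard to find.

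Several of our tools have a history. Lemma 1 is a Fourier form of the twisting argument of Cai et al. (1992), close to the locally consistent parities of Grigoriev (2001). Theorem 2 uses the 2-closure of Wielandt (1969), which underlies the analysis of weight sharing by Ravanbakhsh et al. (2017), together with the algorithm of Babai (2016). Our reduction passes through rank minimization with a rank-one promise, which Guruswami et al. (2026) studied using moment matrices. We prove the affine version we need directly, from Hankel matrices and the sparse polynomial encodings of Plaisted (1984) and Kipnis and Shamir (1999).

We proceed as follows. Sec. 2 defines $G$-DNNs and gives our tool for lower bounds. Sec. 3 states the main results. Sec. 4 develops two examples, the second of which drives the hardness proof, and Sec. 5 concludes. Proofs are in the appendices.

## 2 Signed permutation representations

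### 2.1 Preliminaries

Let $G$ be a finite group of $m\times m$ orthogonal matrices, and write $[n]=\{1,\dots,n\}$. A *signed perm-rep* $\rho$ is a homomorphism from $G$ to a group of signed permutation matrices. Dropping the signs gives an ordinary perm-rep $\pi$, and $|\rho(g)z|=\pi(g)|z|$, where absolute values are elementwise. Every signed perm-rep is a direct sum of *irreps*, one for each orbit of $\pi$ on coordinates.

An *architecture* is a sequence of signed perm-reps $\rho^{(1)},\dots,\rho^{(d)}$, with $\rho^{(d)}$ trivial of degree one. A *$G$-DNN* of this architecture is a function $f=z^{(d)}$ given by

$$h^{(1)}(x)=x,\qquad z^{(i)}=V^{(i)}h^{(i)}+b^{(i)},\qquad h^{(i+1)}=\begin{bmatrix}|z^{(i)}|\\ h^{(i)}\end{bmatrix}.$$

Here $b^{(i)}$ is fixed by $\rho^{(i)}$, and $V^{(i)}$ intertwines $\pi^{(i-1)}(g)\oplus\dots\oplus\pi^{(1)}(g)\oplus g$ with $\rho^{(i)}(g)$. Since $\operatorname{ReLU}(z)=(z+|z|)/2$, this is the reparameterized model of Agrawal and Ostrowski (2023, Sec. 3.2), with constants absorbed into later layers. The same identity lets us apply ReLU to any ordinary perm-rep.

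The *size* of an architecture is its number of hidden neurons, and its *degree* is the largest degree of one of its irreps. It *separates* $x$ and $y$ if $f(x)\neq f(y)$ for some choice of weights. A lower bound on degree is a lower bound on size that holds for every depth and number of channels.

### 2.2 Twists

Let $A\cong\mathbb Z_2^k$ act through a homomorphism $A\to G$. We write its characters additively, as linear maps $\chi:A\to\mathbb F_2$. Every real rep $W$ of $A$ splits into the subspaces

$$W_\chi=\{w: aw=(-1)^{\chi(a)}w\ \ \forall a\in A\},$$

and $\chi$ *occurs* in $W$ if $W_\chi\neq0$. For a group $U$ of characters, put $W_U=\bigoplus_{\chi\in U}W_\chi$.

Given an architecture, let $\Lambda$ be the set of characters occurring in the input space or in some $\rho^{(i)}$ or $\pi^{(i)}$. A *twist* is a function $\varphi:U\cap\Lambda\to\mathbb F_2$ such that

$$\varphi(\chi+\psi)=\varphi(\chi)+\varphi(\psi)\quad\text{whenever }\chi,\ \psi,\ \chi+\psi\in U\cap\Lambda. \tag{1}$$

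Let $T_\varphi$ act on $W_U$ by multiplying each $W_\chi$ by $(-1)^{\varphi(\chi)}$.

**Lemma 1.** *Every $G$-DNN $f$ of the given architecture satisfies $f(T_\varphi x)=f(x)$ for every twist $\varphi$ and every $x\in(\mathbb R^m)_U$.*

A twist need not extend to a homomorphism on $U$, so $T_\varphi x$ need not lie in the orbit of $x$. An architecture can only test the relations among those characters that it contains.

## 3 $G$-invariant neural architecture search

### 3.1 Near-optimal architectures

A group can have exponentially many irreps of bounded degree, so we cannot simply include them all. Our first theorem shows that on generic inputs, polynomially many do the work of all the others. All implied constants are absolute.

**Theorem 2.** *Let $N\geq\max(m,2)$. There are a finite union of hyperplanes $\mathcal Z\subset\mathbb R^m$ and an architecture such that:*

*(a) It has $N^{O(1)}$ neurons in nontrivial irreps and $\exp(O(\log^{c}N))$ in trivial irreps, for a constant $c$.*

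*(b) For every $G$-DNN $f$ of size at most $N$ and every compact $\mathcal K\subset\mathbb R^m\setminus\mathcal Z$, some network of this architecture equals $f$ on $\mathcal K$. Only $O(N^2)$ of its weights depend on $f$.*

If the inputs have a density, $\mathcal K$ can be chosen to have probability arbitrarily close to one. In principle, then, $G$-NAS needs to be run only once for each group and budget, and it needs no labels.

### 3.2 Hardness of the search

We now state our main theorem.

**Theorem 3.** *From a 3-CNF formula one can compute in polynomial time generators of a group $G$ of $m\times m$ signed permutation matrices, block-diagonal with $4\times4$ blocks, together with a point $x\in\{0,1\}^m$ and a diagonal sign matrix $\tau$. The points $x$ and $y=\tau x$ differ in one coordinate and lie in different $G$-orbits. Moreover:*

*(a) If the formula is satisfiable, some $G$-DNN of size at most $8m$ and degree at most $32$ has $f(x)=1$ and $f(y)=-1$.*

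*(b) If it is not, every $G$-DNN of degree at most $2^{m^{1/5}}$ satisfies $f\circ\tau=f$ on all of $\mathbb R^m$.*

In both cases a working architecture of size $|G|=2^{O(m)}$ exists. Indeed, the function $z\mapsto\sum_{g\in G}\operatorname{ReLU}(\langle gx,z\rangle-\|x\|^2+\frac12)$ is positive at $x$ and zero at $y$.

The theorem also applies to noisy data. Draw one class from a density concentrated near the orbit of $x$, and let the other, equally likely, class be its image under $\tau$. The network in (a) then classifies perfectly, while every network in (b) has accuracy exactly $1/2$.

In the next statement, an algorithm outputs an architecture by listing the images of the generators of $G$. It need not supply weights.

**Corollary 4.** *(a) It is NP-hard to approximate the least size of an architecture separating two given points within a factor $2^{m^{1/6}}$.*

*(b) Unless P = NP, no polynomial-time algorithm outputs a separating architecture whenever one of size $8m$ exists.*

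*(c) Unless NP has quasipolynomial-time algorithms, an architecture as in Thm. 2 cannot be computed in time quasipolynomial in $N$ and the input length.*

In Thm. 3 the group varies with the instance. Our last theorem treats the usual setting of group convolution, where the group is known in advance and the data are signals on one homogeneous space.

**Theorem 5.** *There are constants $c,\delta>0$ and an explicit sequence of transitive permutation groups $G_k$ of degree $m_k=k^{\Theta(1)}$ with the following property. Given $x,y\in\{0,\dots,c\}^{m_k}$ in different $G_k$-orbits, it is NP-hard to distinguish the case that an architecture of size $m_k^{c}$ separates them from the case that no architecture of degree at most $2^{m_k^{\delta}}$ does.*

### 3.3 Additional remarks

**Other layers.** Lemma 1 also allows arbitrary elementwise activations on ordinary perm-reps and equivariant bilinear maps between arbitrary reps (App. A). Hence Thm. 3(b) holds for every network built from these operations with at most $2^{m^{1/5}}$ neurons per layer. Part (a) holds with polynomial size for ordinary ReLU networks without skip connections: replace each neuron $z$ by the pair $(z,-z)$ and copy features forward. It also holds for tensor-product networks, since our construction uses its nonlinearity only to multiply.

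**Admissibility.** We may delete neurons with zero weight rows and merge neurons whose augmented weight rows are parallel. Both operations respect the group action and increase neither size nor degree. Our hardness results therefore also hold for a search over the admissible architectures of Agrawal and Ostrowski (2023, Sec. 3.3).

## 4 Examples

### 4.1 Binary multiplication

We use the two-neuron product of Agrawal and Ostrowski (2023, Sec. 4.2),

$$s\star s'=\tfrac12\big(|s+s'|-|s-s'|\big)=\operatorname{sign}(ss')\min(|s|,|s'|).$$

It is odd in each argument and equals $ss'$ on $\{0,\pm1\}$. The following example shows, without any complexity assumption, that the exceptional set in Thm. 2 cannot be removed.

**Example 1.** Let $n$ be a sufficiently large multiple of $6$. Let $G=\{\pm1\}^n$ act on vectors indexed by triples $S\subset[n]$, multiplying $x_S$ by $\prod_{i\in S}g_i$. There is a distribution of pairs $(x,y)$ such that:

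(a) Every pair is separated by an architecture of size at most $n$.

(b) Any fixed architecture of size $N$ separates a random pair with probability at most $2N\cdot2^{-n/72}$.

For diagonal groups, however, a search that inspects the data succeeds. Let $x,y$ lie in different orbits. If $|x|\neq|y|$, one neuron separates them. Otherwise, Gaussian elimination finds a subset of their support whose product of signs is $G$-invariant and differs between $x$ and $y$, and a tree of $\star$-products separates them. Hardness thus requires more than sign flips.

### 4.2 Heisenberg groups

Let $I,J$ be finite sets. Let $\mathcal H$ be the group of triples $(a,b,C)\in\mathbb F_2^I\times\mathbb F_2^J\times\mathbb F_2^{I\times J}$ with product

$$(a,b,C)(a',b',C')=(a+a',\ b+b',\ C+C'+ab'^{\top}).$$

The characters of its central subgroup $A=\{(0,0,C)\}$ are the matrices $M\in\mathbb F_2^{I\times J}$, through $\langle M,C\rangle=\sum_{i,j}M_{ij}C_{ij}$. For $\alpha\in\mathbb F_2^I$ and $\beta\in\mathbb F_2^J$, define a signed perm-rep on the basis $\{e_w:w\in\mathbb F_2\}$ by

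$$\rho_{\alpha,\beta}(a,b,C)\,e_w=(-1)^{\alpha^\top C\beta+w\,\alpha^\top a}\,e_{w+\beta^\top b}.$$

For a quadruple $\theta=(\alpha_1,\beta_1;\alpha_2,\beta_2)$, let $\rho_\theta=\rho_{\alpha_1,\beta_1}\otimes\rho_{\alpha_2,\beta_2}$ and $e_{00}=e_0\otimes e_0$. The group $A$ acts on $\rho_\theta$ by the character $\alpha_1\beta_1^\top+\alpha_2\beta_2^\top$.

Two pairs may *merge* by either of the rules

$$(\alpha,\beta),(\alpha,\beta')\to(\alpha,\beta+\beta'),\qquad(\alpha,\beta),(\alpha',\beta)\to(\alpha+\alpha',\beta).$$

Two quadruples merge by merging their first pairs and their second pairs.

**Example 2.** (a) If $M$ occurs in a real rep $W$ of $\mathcal H$, then $\dim W\geq2^{\operatorname{rank}M}$.

(b) Suppose $\theta,\theta'$ merge into $\theta''$. Then one hidden layer of $32$ neurons computes an equivariant map from $\rho_\theta\oplus\rho_{\theta'}$ to $\rho_{\theta''}$ that sends $(se_{00},s'e_{00})$ to $ss'e_{00}$ for $s,s'=\pm1$. An element acting trivially on $\rho_\theta\oplus\rho_{\theta'}$ acts trivially on this layer and on $\rho_{\theta''}$.

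Binary multiplication is therefore still possible, but holding a partial product now costs exponentially in the rank of its character. A small architecture is a route to an invariant product through matrices of low rank. In the proof of Thm. 3, such a route exists exactly when the formula is satisfiable.

## 5 Conclusion

On generic inputs, $G$-NAS always has a task-independent solution up to quasipolynomial overhead. Finding even an exponentially poor substitute for the best architecture is NP-hard. An efficient search with guarantees must therefore use special structure of the group or the data, or give up equivariant layers.

These are worst-case results about large groups. They place no obstacle in the way of a search for a small fixed group such as the icosahedral group, and the architecture of Thm. 2 is not meant to be practical. We leave open whether its overhead can be made polynomial, and which classes of groups admit an efficient search.

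## Appendix A. Signed permutation representations

**Proof of Lemma 1.** The space $W_U$ is the fixed space of $\bigcap_{\chi\in U}\ker\chi$. By equivariance, all features of $x$ lie in the corresponding spaces $W_U$. We show by induction along the network that replacing $x$ by $T_\varphi x$ applies $T_\varphi$ to every feature. Equation (1) gives $\varphi(0)=0$, so this proves the lemma.

Equivariant linear maps preserve characters, and biases have character $0$. Hence $T_\varphi$ commutes with the affine steps.

For the activation, consider a hidden rep $\rho$ and restrict it and $\pi$ to one $A$-orbit of coordinates. Let $K\leq A$ be the stabilizer under $\rho$ of a basis vector $e_u$ in this orbit, and let $K^\perp$ be the group of characters vanishing on $K$. Since $A$ is abelian, $K$ acts trivially on both restrictions, so their characters lie in $K^\perp$.

Conversely, the perm-rep on the vectors $\pm e_v$ is isomorphic to $\rho\oplus\pi$ and contains $\mathbb R[A/K]$. Thus $K^\perp\subseteq\Lambda$. By (1), $\varphi$ is linear on $U\cap K^\perp$, so it is evaluation at some $a\in A$ there. On these coordinates, therefore,

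$$|T_\varphi z|=|\rho(a)z|=\pi(a)|z|=T_\varphi|z|.$$

If $\rho=\pi$, the same argument applies to any elementwise function. Finally, an equivariant bilinear map sends $W_\chi\times W'_\psi$ into $W''_{\chi+\psi}$. If $\Lambda$ includes the characters of all three reps, this space vanishes unless $\chi+\psi\in\Lambda$. So (1) shows that bilinear maps commute with $T_\varphi$ as well. ∎

## Appendix B. $G$-invariant neural architecture search

### B.1 Near-optimal architectures

We use the theorem of Babai (2016) that an isomorphism between two isomorphic edge-colored digraphs on $n$ vertices can be found deterministically in time $\exp(O(\log^cn))$.

**Proof of Thm. 2.** Let $\mathcal F$ be the set of $G$-DNNs of size at most $N$.

**Step 1: a common input layer.** Let $E$ be the span of all vectors whose $G$-orbits have at most $2N$ elements. Every input weight vector of a network in $\mathcal F$ is such a vector. If $E=0$, all these networks are constant and there is nothing to prove. Otherwise, choose a union $R$ of at most $m$ such orbits that spans $E$, and define $B:\mathbb R^m\to\mathbb R^R$ by $(Bx)_u=\langle u,x\rangle$. The pseudoinverse $B^+$ is equivariant, and $B^+B$ projects onto $E$. So each $f\in\mathcal F$ equals $\tilde f\circ B$ for a network $\tilde f$ with input layer $R$.

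Replace every neuron $z$ of $\tilde f$ by the pair $(z,-z)$, halving its outgoing weights. Now $G$ permutes at most $2N$ hidden neurons, preserving weights and biases. Process their orbits in order, and within each orbit merge neurons with equal incoming weights, adding their outgoing weights. This preserves the function and the equivariance. Afterwards, distinct neurons in one orbit have distinct weight rows.

**Step 2: finitely many networks suffice.** Given a list of such networks, let $X$ be the disjoint union of $R$ and their hidden neurons. Color each pair in $X\times X$ by its $G$-orbit. Let $\operatorname{Aut}X$ be the group of color-preserving permutations, and let $\Gamma$ be its restriction to $R$.

Weights and biases depend only on colors. By induction along the layers, each listed $\tilde f$ is $\Gamma$-invariant. Each $\gamma\in\Gamma$ also commutes with the Gram matrix $BB^\top$, so it preserves the range of $B$. Hence every listed $f$ satisfies

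$$f(B^+\gamma Bx)=f(x)\qquad\forall\gamma\in\Gamma,\ x\in\mathbb R^m. \tag{2}$$

Start with the empty list. While some $f\in\mathcal F$ violates (2), add it. Each addition replaces $\Gamma$ by a proper subgroup, so the process ends after at most $\log_2(|R|!)$ additions. Then (2) holds for all of $\mathcal F$, and $|X|=O(N^3\log N)$.

**Step 3: numbering the neurons.** Let $\mathcal Z$ be the union of the hyperplanes $(u-v)^\perp$ for distinct $u,v\in R$, and fix $\mathcal K$. For $x\in\mathcal K$ we compute the indicators $\iota_{u,i}=[\nu(u)=i]$ of a bijection $\nu:X\to[|X|]$ depending on $x$.

Suppose an equivariant feature $\kappa$, indexed by a $G$-set $\Omega$, has coordinates at least $\varepsilon>0$ apart throughout $\mathcal K$. Then

$$n_u=\frac1\varepsilon\sum_{v\in\Omega}\big(\operatorname{ReLU}(\kappa_u-\kappa_v)-\operatorname{ReLU}(\kappa_u-\kappa_v-\varepsilon)\big)$$

counts the coordinates smaller than $\kappa_u$, and $\operatorname{ReLU}(1-|n_u-i|)=[n_u=i]$. This numbers $\Omega$ using $O(|\Omega|^2)$ neurons in equivariant layers.

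Apply this first to $R$ with $\kappa=Bx$, where compactness supplies $\varepsilon$. Then treat the hidden orbits in order, giving each the next unused numbers. For an orbit with incoming weights $w_{uv}$, use

$$\kappa_u=\sum_vw_{uv}\lambda^{\nu(v)}=\sum_{v,i}w_{uv}\lambda^i\iota_{v,i}.$$

For distinct $u,u'$ and any numbering of the earlier neurons, $\kappa_u-\kappa_{u'}$ is a nonzero polynomial in $\lambda$. There are finitely many such polynomials. Choosing $\lambda$ outside their roots gives a uniform gap.

**Step 4: invariant readout.** For each color $O$ and all $i,j$, the invariant bit

$$\sum_{(u,v)\in O}\operatorname{ReLU}(\iota_{u,i}+\iota_{v,j}-1)$$

records whether $(\nu^{-1}i,\nu^{-1}j)$ has color $O$. For a bit $s$ and $|t|\leq L$, we have

$$st=\operatorname{ReLU}(t+Ls-L)-\operatorname{ReLU}(-t+Ls-L). \tag{3}$$

Taking $L$ large, we also obtain the invariants $\xi_i=\sum_{u\in R}\iota_{u,i}\langle u,x\rangle$. So far we have used $O(|X|^4)$ neurons. All later neurons carry the trivial rep.

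The bits describe a colored digraph on $[|X|]$ isomorphic to $X$. Babai's algorithm finds an isomorphism $\mu$ from $X$ to it. Implement this algorithm as a Boolean circuit, and then with ReLU neurons. Since $\gamma=\nu^{-1}\mu$ lies in $\operatorname{Aut}X$, we can use (3) to compute

$$\Phi(x)=B^+(\xi_{\mu(u)})_{u\in R}=B^+\gamma^{-1}Bx.$$

By (2), $f(\Phi(x))=f(x)$ for every $f\in\mathcal F$ and $x\in\mathcal K$.

Store $\Phi(x)$ in $m$ neurons, shifted to be positive, and append $N$ densely connected layers of one neuron each. These layers can apply any $f\in\mathcal F$ to $\Phi(x)$ using $O(N^2)$ weights. The set $\mathcal K$ has influenced only weights, so the architecture is independent of both $\mathcal K$ and $f$. ∎

### B.2 Hardness of the search

**Lemma 6.** *There is a polynomial $P$ such that, from a 3-CNF formula of length $\ell$ and an integer $r\geq2$, one can compute in time polynomial in $\ell$ and $r$ a linear map $\sigma:\mathbb F_2^{p\times q}\to\mathbb F_2^s$ with $pq\leq r^3P(\ell)$ and the following properties. The set $\{Y\in\ker\sigma:Y_{11}=1\}$ is nonempty. It contains a matrix of rank one if the formula is satisfiable, and only matrices of rank greater than $r$ otherwise.*

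**Proof.** Let the formula have $n$ variables. Construct $\mathbb K=\mathbb F_{2^n}$ in deterministic polynomial time (Shoup, 1990), with a basis $\omega_1=1,\omega_2,\dots,\omega_n$. The polynomials $\operatorname{Tr}(\omega_iX)=\sum_{j=0}^{n-1}(\omega_iX)^{2^j}$ define a bijection $\mathbb K\to\mathbb F_2^n$.

Each clause says that a product of at most three affine functions of the bits vanishes. Substitution turns it into a polynomial with at most $(n+1)^3$ terms and degree below $2^{n+1}$. Let $\mathcal Q$ consist of these polynomials and $X^{2^n}-X$. Its common roots in the algebraic closure lie in $\mathbb K$ and correspond to the satisfying assignments.

Let $D$ be the smallest set that contains $1$ and all exponents in $\mathcal Q$ and is closed under $d\mapsto\lfloor d/2\rfloor$. Its size is polynomial in $\ell$. Put

$$E_1=\{ad+c:\ d\in D,\ 0\leq a,c\leq4r\},\qquad E_2=\{ad:\ d\in D,\ 0\leq a\leq4r\}.$$

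Index the rows of a binary matrix $Y$ by $E_1\times[n]$ and its columns by $E_2\times[n]$, listing $(0,1)$ first in both. This gives the bound on $pq$. Define a matrix over $\mathbb K$ by

$$B_{ee'}=\sum_{i,j}\omega_i\omega_jY_{(e,i),(e',j)}.$$

It is obtained from $Y$ by left and right multiplication, so its rank is at most that of $Y$. Let $\sigma(Y)=0$ express the following $\mathbb F_2$-linear conditions:

1. $B_{ee'}$ depends only on $e+e'$. We write it as $L(e+e')$.
2. $L(0)=Y_{11}$.
3. $\sum_eQ_eL(e+c)=0$ for all $Q=\sum_eQ_eX^e\in\mathcal Q$ and $0\leq c<r$.

Suppose $\zeta$ is a common root. Let $u$ and $w$ list the binary coordinates of $(\zeta^e)_{e\in E_1}$ and $(\zeta^e)_{e\in E_2}$, with $\zeta^0=1$. Then $Y=uw^\top$ has $L(e)=\zeta^e$ and $Y_{11}=1$, and it satisfies all three conditions.

Conversely, suppose $Y\in\ker\sigma$ has $Y_{11}=1$ and rank at most $r$. Call an infinite sequence *short* if it satisfies a monic linear recurrence of order at most $r$. We use three facts.

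- If $(s_{i+j})_{0\leq i\leq r,\,0\leq j\leq4r}$ has rank at most $r$, then $s_0,\dots,s_{4r}$ begin a short sequence. A dependence among the rows supplies the recurrence.
- Arithmetic subsequences of a short sequence are short. This follows by applying the Cayley–Hamilton theorem to a power of the companion matrix.
- Two short sequences with the same first $2r$ terms are equal, because their difference satisfies a monic recurrence of order at most $2r$.

The first fact gives a short sequence $L^*$ agreeing with $L$ on $0,\dots,4r$. We claim that

$$L(ad+c)=L^*(ad+c)\qquad\text{for all } d\in D,\ 0\leq a,c\leq4r. \tag{4}$$

This holds for $d=0$. Let $d=2d'+\epsilon>0$ with $\epsilon\in\{0,1\}$, and assume (4) for $d'$. Since $ad+c=2ad'+(\epsilon a+c)$, the claim holds for $d$ when $a,c<2r$.

Fix $c<2r$. The rows $id+c$ and columns $jd$ of $B$ form the Hankel matrix of $a\mapsto L(ad+c)$. The three facts therefore extend the equality to all $a\leq4r$. Now fix $a\leq4r$ and use the rows $ad+i$ and columns $j$. The same argument extends the equality to all $c\leq4r$, which proves (4).

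For $Q\in\mathcal Q$, the sequence $c\mapsto\sum_eQ_eL^*(e+c)$ satisfies the recurrence of $L^*$. By (4) and condition 3, its first $r$ terms vanish, so it is zero. Thus $\mathcal Q$ lies in the ideal of polynomials annihilating $L^*$. This ideal is proper because $L^*(0)=1$. A root of its generator is a common root of $\mathcal Q$, so the formula is satisfiable.

Finally, test by linear algebra whether some $Y\in\ker\sigma$ has $Y_{11}=1$. If none does, the formula is unsatisfiable, and we output instead a map whose kernel is spanned by the identity matrix of size $r+1$. ∎

**Proof of Thm. 3.** We may assume that $P(\ell)$ is an integer at least $\ell$. Apply Lemma 6 with $r=12P(\ell)$, and put $t=2r+1$. For a tuple of $p\times q$ binary matrices, define

$$M(Y_1,\dots,Y_t)=\operatorname{diag}\Big(\big[\,Y_2-Y_1\mid\cdots\mid Y_t-Y_{t-1}\,\big],\ \sigma(Y_1),\ \dots,\ \sigma(Y_t)\Big).$$

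The diagonal blocks are rectangular, and each $\sigma(Y_v)$ is a single column. Let $I$ and $J$ index the rows and columns of this matrix, and form $\mathcal H$ as in Sec. 4.2. Let $U$ be the image of the linear map $M$.

For $e=(v,i,j)\in[t]\times[p]\times[q]$, let $M_e$ be the value of $M$ when $Y_v$ is the matrix unit $E_{ij}$ and all other arguments are zero. Then $M_e$ is the character of the quadruple

$$\theta_e=\big(\varepsilon_i,\ \beta_{vj};\ \sigma_v(E_{ij}),\ \kappa_v\big).$$

Here $\varepsilon_i$ indicates row $i$ of the first block, and $\beta_{vj}$ indicates column $j$ of each difference involving $Y_v$. The vector $\sigma_v(\cdot)$ is $\sigma(\cdot)$ placed in the rows of the block $\sigma(Y_v)$, and $\kappa_v$ indicates the column of that block.

Let $G$ be the image of $\mathcal H$ under $\bigoplus_e\rho_{\theta_e}$. It is generated by the images of $(a,0,0)$ and $(0,b,0)$ for unit vectors $a,b$. The dimension is

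$$m=4tpq\leq12r^4P(\ell)=r^5.$$

Let $x$ equal $e_{00}$ in every block, and let $\tau$ negate the block $(1,1,1)$.

Suppose $(a,b,C)$ mapped $x$ to $y$. Comparing signs gives $\langle M_e,C\rangle=[e=(1,1,1)]$ for all $e$. Choose $Y\in\ker\sigma$ with $Y_{11}=1$. Pairing $C$ with

$$\sum_{v,i,j}Y_{ij}M_{(v,i,j)}=M(Y,\dots,Y)=0$$

gives $1=0$. Hence $x$ and $y$ lie in different orbits.

**(a)** Let $Y=uw^\top\in\ker\sigma$ with $u_1=w_1=1$. We use the blocks $(v,i,j)$ with $u_i=w_j=1$ and merge them, two at a time, in three stages.

1. For fixed $v,j$, merge over $i$. Both pairs have a common $\beta$. The result is $(u,\beta_{vj};\ \sigma_v(\sum_iu_iE_{ij}),\kappa_v)$.
2. For fixed $v$, merge over $j$. The first pairs have a common $\alpha$, and the second pairs have a common $\beta$. Since $\sigma(Y)=0$, the result is $(u,\sum_jw_j\beta_{vj};\ 0,\kappa_v)$.
3. Merge over $v$. Both pairs now have a common $\alpha$. Each difference involves exactly two of the $Y_v$, so $\sum_v\beta_{vj}=0$. The result is $(u,0;\ 0,\sum_v\kappa_v)$.

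In the final rep, the first factor is diagonal and fixes $e_0$, and the second factor is an ordinary perm-rep. The sum of the coefficients of $e_0\otimes e_0$ and $e_0\otimes e_1$ is therefore invariant, and we take it as the output.

By Ex. 2(b), every layer carries a rep of $G$ of degree $32$. There are fewer than $m/4$ merges, so the size is less than $8m$. On $x$ and $y$, the output is the product of the signs of the blocks used. These include $(1,1,1)$, so $f(x)=1$ and $f(y)=-1$.

**(b)** Consider an architecture of degree at most $2^r$, noting that $m^{1/5}\leq r$. Apply Ex. 2(a) to each irrep and to its unsigned version. This shows that every hidden character has rank at most $r$. The input characters have rank at most $2$.

Let $\chi=M(Y_1,\dots,Y_t)$ have rank at most $r$. Call $v$ *good* for $\chi$ if $\sigma(Y_v)=0$. Each index that is not good contributes one to the rank, so there are at most $r$ of them. For a good $v$, put

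$$\varphi(\chi)=(Y_v-Y_1)_{11}.$$

The good indices and the differences $Y_v-Y_1$ are determined by $\chi$. If $v$ and $v'$ are both good, then $Y_v-Y_{v'}\in\ker\sigma$. Its columns lie in the column space of the first block of $\chi$, so its rank is at most $r$. By Lemma 6, its $(1,1)$ entry is zero. Hence $\varphi$ is well defined.

Since $t>2r$, any two such characters have a common good index, which is also good for their sum. Computing all three values at this index proves (1). So $\varphi$ restricts to a twist on $U\cap\Lambda$.

For $e=(v,i,j)$ with $v\neq1$, the index $1$ is good and $\varphi(M_e)=0$. For $v=1$, the index $2$ is good and $\varphi(M_e)=[i=j=1]$. Thus $(\mathbb R^m)_U=\mathbb R^m$ and $T_\varphi=\tau$. Lemma 1 completes the proof. ∎

**Proof of Cor. 4.** Part (a) follows because $2^{m^{1/5}}/(8m)>2^{m^{1/6}}$ for large $m$.

For (b) and (c), run the supposed algorithm on the instance of Thm. 3 for its allotted time, with $N=8m$ in case (c). Reject unless it outputs signed perm-reps of $\mathcal H$. This can be checked from the defining relations: the generators are involutions, those of the same kind commute, and all their commutators are central.

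Compute $\Lambda$ by simultaneously diagonalizing these commutators. Then consider the linear system consisting of (1) and the equations $\varphi(M_e)=[e=(1,1,1)]$. Accept exactly when it has no solution. All of this takes time polynomial in $m$ and the length of the output.

If the formula is unsatisfiable, the output has degree at most $2^{m^{1/5}}$ for large $m$. The proof of Thm. 3(b) then supplies a solution, so we reject.

If the formula is satisfiable, the output architecture contains a network that is not $\tau$-invariant. In case (b) this holds by assumption. In case (c), take $f$ from Thm. 3(a) and a point $z$ near $x$ with $z,\tau z\notin\mathcal Z$, and apply Thm. 2 to $\mathcal K=\{z,\tau z\}$. By Lemma 1 the system has no solution, so we accept. ∎

**Proof of Thm. 5.** Apply Lemma 6 with $r=\max(\ell,2)$.

**Step 1: sparse equations.** For each entry $Y_{ij}$, append $s$ new rows to $Y$ and call their first entries $c_1,\dots,c_s$. Impose the chain $Y_{ij}=c_1=\dots=c_s$, and impose the $l$th equation of $\sigma$ on the copies $c_l$. The equations fall into three classes: the original equations, the odd links, and the even links. Each entry occurs in at most one equation of each class.

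Deleting the new rows maps the new kernel onto the old one without increasing rank. A solution $uw^\top$ with $w_1=1$ extends by appending the values of the copies to $u$. So the conclusions of Lemma 6 about the kernel persist, and the dimensions remain polynomial in $r$.

**Step 2: a fixed group.** Form $M$ as in the proof of Thm. 3. Its rows fall into four classes: the rows of the first block and the three classes of equations. Its columns fall into three classes: odd differences, even differences, and the columns $\kappa_v$. Pad every class to a copy of $\mathbb Z_k$, where $k=r^{O(1)}$.

Let $\Theta$ be the set of all quadruples with at most one nonzero entry per class in which:

- $\alpha_1$ is supported in the first row class and $\alpha_2$ in the other three;
- $\beta_1$ is supported in the first two column classes and $\beta_2$ in the third.

The $\theta_e$ are distinct members of $\Theta$. The group $S=\mathbb Z_k^7$ shifts the seven classes independently, and $\tilde G=\mathcal H\rtimes S$ acts on $\bigoplus_{\theta\in\Theta}\rho_\theta$ by signed permutations.

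Let $\tilde G$ permute the vectors $\pm e_w\otimes e_{w'}$ of all blocks, together with a copy of $S$. Since $S$ has $2^7$ orbits on $\Theta$, this action has a bounded number of orbits $\Omega_1,\dots,\Omega_h$. Choose one orbit $\Omega$ in $\Omega_1\times\dots\times\Omega_h$, and let $G_k$ be the group induced on it. It depends only on $k$, and $k\leq|\Omega|\leq k^{O(1)}$. Each projection $\Omega\to\Omega_i$ is onto.

**Step 3: the data.** Let $\tilde x$ be the indicator of $0\in S$ and of the vectors $+e_{00}$ in the blocks $\theta_e$. Define $\tilde y$ likewise, but with $-e_{00}$ in the block $(1,1,1)$. An element mapping $\tilde x$ to $\tilde y$ must fix $0\in S$ and so lie in $\mathcal H$, which we have already ruled out.

Encode a vector $z$ as the signal $\omega\mapsto\sum_i2^iz(\omega_i)$ on $\Omega$. This map is linear, equivariant, and injective on binary vectors. Let $x,y$ encode $\tilde x,\tilde y$.

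Suppose the formula is unsatisfiable. In each block used, $\tilde x$ has the characters $0$ and $M_e$, and the twist of Thm. 3(b) sends $\tilde x$ to $\tilde y$. Composing a $G_k$-DNN with the encoding and applying Lemma 1 shows that degree at most $2^r$ does not suffice. Here $r\geq|\Omega|^\delta$ for a constant $\delta>0$.

Suppose the formula is satisfiable. A bounded number of elementwise ReLU channels extracts the binary digits of the signal, and averaging over the fibers of $\Omega\to\Omega_i$ recovers $z$. Differences between the coordinates of opposite basis vectors recover the blocks $\rho_\theta$. Let $f$ be the $\mathcal H$-invariant network of Thm. 3(a) on these blocks, and compute

$$\sum_{s\in S}z_s\star f(s^{-1}z).$$

The copies of $f$ carry the reps induced from $\mathcal H$, so this is a $G_k$-DNN of size $|\Omega|^{O(1)}$. On our two inputs only $s=0$ contributes, and the values are $1$ and $-1$. ∎

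## Appendix C. Examples

### C.1 Binary multiplication

**Proof of Ex. 1.** Write $\partial T$ for the set of edges leaving a vertex set $T$. For large $n$ there is a simple cubic graph on a set $V$ of $n/3$ vertices with $|\partial T|\geq|T|/6$ whenever $|T|\leq|V|/2$ (Bollobás, 1988). Label its $n/2$ edges by a uniformly random injection into $[n]$. Let $x$ equal one on the triples $\partial\{v\}$ and zero elsewhere. Obtain $y$ by negating the entry of one vertex $v_0$.

**(a)** A tree of $\star$-products of these $n/3$ coordinates has fewer than $n$ neurons, and $G$ acts on each pair of neurons by signed permutations. Every edge meets two vertices, so the output is invariant. It equals $1$ at $x$ and $-1$ at $y$.

**(b)** Take $A=G$, whose characters are the subsets of $[n]$, and let $U=\{\partial T:T\subseteq V\}$. Call $\partial T$ *balanced* if $|V|/4\leq|T|\leq3|V|/4$. A balanced cut has at least $n/72$ edges, so it is not an input character. A fixed set of $k$ labels consists entirely of edge labels with probability at most $2^{-k}$. There are at most $2N$ hidden characters. Except with probability $2N\cdot2^{-n/72}$, therefore, $\Lambda$ contains no balanced cut.

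In that event, each $\chi\in U\cap\Lambda$ equals $\partial T$ for a unique $T$ with $|T|<|V|/4$. Put $\varphi(\chi)=[v_0\in T]$. If three such cuts sum to zero, the symmetric difference of their vertex sets has no boundary and is smaller than $V$. By connectivity it is empty, which proves (1). Since $T_\varphi x=y$, Lemma 1 applies. ∎

### C.2 Heisenberg groups

**Proof of Ex. 2.** Composing $\rho_{\alpha,\beta}(a,b,C)$ with $\rho_{\alpha,\beta}(a',b',C')$ produces the extra exponent $(\alpha^\top a)(\beta^\top b')=\alpha^\top ab'^\top\beta$. This matches the group law, so $\rho_{\alpha,\beta}$ is a rep.

**(a)** The space $W_M$ is $\mathcal H$-invariant because $A$ is central. The commuting involutions $(a,0,0)$ split it into joint eigenspaces indexed by $\lambda\in\mathbb F_2^I$. Since

$$(a,0,0)(0,b,0)=(0,b,0)(a,0,0)(0,0,ab^\top),$$

the element $(0,b,0)$ maps the eigenspace of $\lambda$ onto that of $\lambda+Mb$. So at least $2^{\operatorname{rank}M}$ eigenspaces are nonzero.

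**(b)** Given $F,F'\in\mathbb R^4$, use the $32$ preactivations $F_i\pm F'_j$. The group permutes their weight vectors up to sign, so they transform by a signed perm-rep. Send the activation of the neuron with weight vector $(v,v')$ to the multiple of $\frac12v\otimes v'$ with that coefficient. This rule is unchanged when $(v,v')$ is negated, so it defines an equivariant linear map into $\rho_\theta\otimes\rho_{\theta'}$. Its output has entries $F_i\star F'_j$.

It remains to give linear maps for the two merge rules. By the definition of $\rho_{\alpha,\beta}$, the following are equivariant:

$$\rho_{\alpha,\beta}\otimes\rho_{\alpha,\beta'}\to\rho_{\alpha,\beta+\beta'},\qquad e_w\otimes e_{w'}\mapsto e_{w+w'},$$

$$\rho_{\alpha,\beta}\otimes\rho_{\alpha',\beta}\to\rho_{\alpha+\alpha',\beta},\qquad e_w\otimes e_{w'}\mapsto[w=w']\,e_w.$$

Both are onto and send $e_0\otimes e_0$ to $e_0$. Applying the appropriate one to each pair gives the required map. An element acting trivially on $\rho_\theta\oplus\rho_{\theta'}$ fixes all weight vectors and the tensor product. By surjectivity it also acts trivially on $\rho_{\theta''}$. ∎

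## References

- D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.
- D. Agrawal and J. Ostrowski. Densely connected $G$-invariant deep neural networks with signed permutation representations. arXiv:2303.04614, 2023.
- M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.* 60, 2017.
- A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM* 67, 2020.
- L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016. For the corrected analysis, see H. Helfgott, arXiv:1701.04372.
- S. Basu, A. Magesh, H. Yadav, and L. Varshney. Autoequivariant network search via group decomposition. arXiv:2104.04848, 2021.
- A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks* 5, 1992.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
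- J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.
- A. Dawar and G. Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.
- V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
- J. Hume, J. Bamberger, and M. Bronstein. Symmetry slippage in equivariant ML: Creation, computation, and corrections. arXiv:2611.36912, 2026.
- B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. *ICLR*, 2024.
- A. Kipnis and A. Shamir. Cryptanalysis of the HFE public key cryptosystem by relinearization. *CRYPTO*, 1999.
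- R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.
- K. Maile, D. Wilson, and P. Forré. Equivariance-aware architectural optimization of neural networks. *ICLR*, 2023.
- H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- T. Ông and G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.
- M. Pacini, X. Dong, B. Lepri, and G. Santin. Separation power of equivariant neural networks. *ICLR*, 2025.
- D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoret. Comput. Sci.* 31, 1984.
- S. Ravanbakhsh, J. Schneider, and B. Póczos. Equivariance through parameter-sharing. *ICML*, 2017.
- V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.
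- H. Wielandt. *Permutation Groups through Invariant Relations and Invariant Functions*. Ohio State University, 1969.
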